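\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cov}{cov}
\newcommand{\cV}{\mathcal V}\newcommand{\cB}{\mathcal B}\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}\newcommand{\cT}{\mathcal T}\newcommand{\cR}{\mathcal R}
\newcommand{\bE}{\mathbb E}\newcommand{\bR}{\mathbb R}\newcommand{\bx}{\mathbf x}
\newcommand{\Sg}{\boldsymbol\Sigma}\newcommand{\hS}{\hat{\boldsymbol\Sigma}}
\newcommand{\Th}{\boldsymbol\Theta}\newcommand{\bT}{\bar{\mathbf T}}
\newcommand{\hM}{\hat{\mathbf M}}\newcommand{\tM}{\tilde{\mathbf M}}
\newcommand{\X}{\mathbf X}\newcommand{\G}{\mathbf G}\newcommand{\E}{\mathbf E}
\newcommand{\B}{\mathbf B}\newcommand{\T}{^{\mathrm T}}

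\title{Minimax Rates for Federated Sparse Sliced Inverse Regression\\ at Every Local Sample Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In federated sliced inverse regression, $m$ clients with different link functions share one $s$-sparse central subspace of $\bR^d$. Each client holds $n$ observations, and the signal strength is $\lambda$. In this paper, we determine the minimax rate of this problem when the inverse regression curves are bounded and have total variation at most $V$. For $n\ge3$ and small $\lambda$, the squared error is of order
\[
\min\Big\{1,\ \frac{s\log(ed/s)}{mn}\Big(\frac1\lambda+\frac{V^2}{n^2\lambda^4}+\frac{V^4}{n^4\lambda^6}\Big)\Big\}.
\]
For $n\le2$, no number of clients makes uniformly consistent estimation possible. The rate is exact up to constants when the covariates are sub-Gaussian given the response, and up to logarithms when they are only sub-Gaussian. We attain it by two estimators, based on products of neighbouring observations and on taut strings. We also give a polynomial-time version with at most two rounds of communication, which is optimal for bounded structural dimension under a sample size condition. These results improve the error bound of Cui, Zhao, Xu and Cheng in its dependence on the sparsity, the signal strength and the number of clients.
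\end{abstract}

\section{Introduction}

Federated learning lets many clients fit a model together while their data stay where they were collected. A typical client has few observations, and its distribution differs from that of the others. Collaboration can then help only through a structure that the clients have in common. It is natural to ask how small the clients can be before this structure becomes harder to learn than from a single sample of the same total size.

Sufficient dimension reduction offers such a structure. A response $y$ depends on a covariate $\bx\in\bR^d$ only through its projection on a $K$-dimensional central subspace $\cV$. Sliced inverse regression (SIR) \cite{Li91} recovers $\cV$ from the curve $\bE[\bx\mid y]$, and its classical theory assumes that the variation of this curve is controlled \cite{HC92,ZN95}. For subspaces supported on $s$ coordinates, Tan et al.\ \cite{Tan18} gave a convex formulation and Lin et al.\ \cite{LZL19} a Lasso formulation. Minimax rates for a single sample of size $N$ were obtained in \cite{LLHL21,TSY20,HTL23}, under conditions that allow a limited number of slices to capture the signal. For bounded $K$ the squared rate is $s\log(ed/s)/(N\lambda)$, where $\lambda$ is the smallest nonzero SIR eigenvalue. We call this the pooled rate.

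Distributed SIR with different link functions was studied by Xu et al.\ \cite{XZF22}, and private SIR with homogeneous clients by He et al.\ \cite{HZC23}. Cui et al.\ \cite{Cui23} treated the sparse heterogeneous problem with $m$ clients, average local size $n=N/m$ and curves of bounded variation. Their main theorem assumes $N\gtrsim s^2\log d/\lambda^2$ and $K<\min(s,\log d)$. It bounds the Frobenius distance between the true and estimated projections by a multiple of
\begin{equation}\label{eq:cui}
\frac{s}{\lambda}\sqrt{\frac{\log d}{N}}+\frac{s\sqrt{\log d}}{n\lambda}.
\end{equation}
The second term dominates once $m>\sqrt N$, and it does not decrease when clients are added. The closest minimax results concern dense multitask regression. Niu et al.\ \cite{Niu24} and Cai et al.\ \cite{CCK26} established the squared rate $(d/N)\{\lambda^{-1}+(n\lambda^2)^{-1}\}$, where $\lambda$ is the smallest nonzero eigenvalue of the task covariance. In their models the signal is visible in $\bE[y\bx]$. In SIR, each client's signal is carried by its own unknown transformation of the response.

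We determine the price of these unknown transformations. For bounded curves of total variation at most $V$, the squared minimax error is $s\log(ed/s)/N$ times the following factor, truncated at one.
\begin{center}
\begin{tabular}{lcccc}
\toprule
local size & $n\le2$ & $3\le n\le V/\lambda$ & $V/\lambda\le n\le V/\lambda^{3/2}$ & $n\ge V/\lambda^{3/2}$\\
factor & $\infty$ & $V^4/(n^4\lambda^6)$ & $V^2/(n^2\lambda^4)$ & $1/\lambda$\\
\bottomrule
\end{tabular}
\end{center}
Thus the second term of \eqref{eq:cui} can be removed, three observations per client are necessary and sufficient, and the pooled rate persists exactly up to $m\asymp N\lambda^{3/2}/V$ clients. To our knowledge the first three columns and both thresholds are new. No bound on the ratio of the SIR eigenvalues is needed.

Several ingredients come from earlier work. Pairing observations with adjacent responses goes back to Hsing and Carroll \cite{HC92}, and it underlies the rank estimators of \cite{Cha21,GGKL22}. Products of independent replicas remove bias in \cite{DFHT22,Niu24}. Taut strings are a standard regression tool \cite{MvdG97,DK01}, and we bound their energy by the small ball argument of Lifshits and Setterqvist \cite{LS15}. Our use of a non-quadratic statistic is motivated by Lepski and Spokoiny \cite{LS99}. Refining a convex pilot by sparse regression follows \cite{GMZ17,TSY20}. In the lower bound, we draw client parameters at random as in \cite{Niu24,CCK26}, and we reduce to ranks by a Ramsey argument in the manner of \cite{MSM85}.

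Section~\ref{sec:scenario} sets up the problem and defines the estimators. Section~\ref{sec:theory} states the upper and lower bounds, and Section~\ref{sec:disc} discusses what remains open. The proofs are in the appendices.

\section{Learning Scenario}\label{sec:scenario}

Client $i\in[m]$ holds $n_i$ independent copies of $(\bx^{(i)},y^{(i)})\in\bR^d\times\bR$, and different clients are independent. The sizes are deterministic and may be unequal. We put $N=\sum_in_i$ and $n=N/m$.

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\xi\|_{(s)}=\max\{w\T\xi:\|w\|_0\le s,\|w\|\le1\}$. The entrywise $\ell_1$ and $\ell_\infty$ norms of a matrix are $\|\cdot\|_{1,1}$ and $\|\cdot\|_{\max}$. For two subspaces, $D$ and $D_2$ denote the Frobenius and the operator norm of the difference of their orthogonal projections. For $K$-dimensional subspaces, $D_2\le D\le\sqrt{2K}D_2$ and $D_2\le1$.

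\subsection{Problem Formulation}

We use the model of \cite{Cui23}. Every $\bx^{(i)}$ has mean zero and the same unknown covariance $\Sg$, and we write $\|v\|_\Sigma^2=v\T\Sg v$. There is a $K$-dimensional subspace $\cV$ with basis $\B$ such that, for every $i$,
\begin{equation}\label{eq:model}
y^{(i)}\perp\!\!\!\perp\bx^{(i)}\mid\B\T\bx^{(i)},\qquad \bE[\bx^{(i)}\mid\B\T\bx^{(i)}]\text{ is linear in }\B\T\bx^{(i)}.
\end{equation}
The link functions and the marginal laws may change with $i$. Define
\[
\mu_i(y)=\bE[\bx^{(i)}\mid y^{(i)}=y],\qquad \bT=\sum_i\frac{n_i}N\cov\{\mu_i(y^{(i)})\}\preceq\Sg .
\]
By \eqref{eq:model}, $\mu_i(y)\in\Sg\cV$ \cite{Li91}. Hence $v\T\mu_i=\pi(v)\T\mu_i$, where $\pi$ is the $\Sg$-orthogonal projection onto $\cV$.

Each client sorts its sample by the response and breaks ties at random. Equivalently, we write $y^{(i)}=F_i^{-1}(U)$, with $U$ uniform on $(0,1)$ and independent of $\bx^{(i)}$ given $y^{(i)}$, and sort by $U$. Denote the sorted pairs by $(\bx_{i,k},y_{i,k})$. Given all the $U$'s, the $\bx_{i,k}$ are independent with means $\mu_i(y_{i,k})$. Let $\X$ and $\G$ be the $N\times d$ matrices with rows $\bx_{i,k}\T$ and $\mu_i(y_{i,k})\T$. Put $\E=\X-\G$ and $\hS=\X\T\X/N$.

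\subsection{Federated Sparse Inverse Regression Without Slices}

Both estimators use a family of \emph{probes} $\xi(v)\in\bR^d$, indexed by $v$ in a set $\cB$. Every probe is a sum of local statistics and is designed to lie close to $\Sg\cV$.

\emph{Neighbour probes.} Let
\[
\hM=\frac1{2N}\sum_{i}\sum_{k<n_i}\big(\bx_{i,k}\bx_{i,k+1}\T+\bx_{i,k+1}\bx_{i,k}\T\big),\qquad
\xi(v)=\hM v,\qquad \cB=\{v:\|v\|_0\le s,\ \|v\|\le1\}.
\]
The conditional mean $\tM$ of $\hM$ given the $U$'s is obtained by replacing $\bx_{i,k}$ with $\mu_i(y_{i,k})$. For small clients $\tM$ is far from $\bT$. However, its range lies in $\Sg\cV$, so this bias does not move the subspace.

\emph{Taut string probes.} Let $\X_o$ and $\X_e$ consist of the rows $(i,2k-1)$ and $(i,2k)$ of $\X$, for $k\le n_i/2$. Define $\G_o,\G_e,\E_o,\E_e$ in the same way. For vectors indexed by these pairs $(i,k)$, set
\[
\cC=\Big\{z:\ \Big|\sum_{k\le l}z_{i,k}\Big|\le\tau\text{ for all }i,l\Big\},\qquad h(z)=z-\Pi_\cC(z),
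\]
where $\Pi_\cC$ is the Euclidean projection. Thus $h(z)$ is the shortest vector whose partial sums stay within $\tau$ of those of $z$. Each client computes its own part by total variation denoising. Let
\[
\xi(v)=\X_e\T h(\X_ov)/N,\qquad \cB=\{v:\|v\|_0\le s,\ \|h(2\X_ov)\|\le R\}.
\]
The odd observations thus learn a transformation of the response, and the even ones are correlated with it.

For either family, we define
\begin{align}
\hat b(v)&\in\argmin\{\|b\|_0:\ \|\xi(v)-\hS b\|_{(s)}\le\rho\},\label{eq:b}\\
\hat\cV&\in\argmin_{\dim\mathcal W=K}\ \sup_{v\in\cB}\dist(\hat b(v),\mathcal W).\label{eq:V}
\end{align}
We denote the two resulting estimators by $\hat\cV_{\rm nb}$ and $\hat\cV_{\rm ts}$. Here and below, the output is arbitrary if some step has no solution.

\subsection{A Polynomial-Time Algorithm}

Problems \eqref{eq:b} and \eqref{eq:V} are combinatorial. The following version uses $K$ probes and convex programs of Dantzig selector type \cite{CT07}.

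\medskip\noindent\textbf{Algorithm 1.}
\begin{enumerate}[itemsep=1pt,topsep=3pt]
\item The clients send their contributions to $\hS$ and $\hM$.
\item The server finds a symmetric $\hat\Th$ minimizing $\|\Th\|_{1,1}$ subject to $\|\hS\Th\hS-\hM\|_{\max}\le\rho_0$. It selects the $s$ rows of largest Euclidean norm and sets to zero all entries outside the corresponding principal submatrix. The top $K$ eigenvectors of the result span $\cV_0$.
\item \emph{One-round version:} the server takes an orthonormal basis $v_1,\dots,v_K$ of $\cV_0$ and forms the neighbour probes. \emph{Two-round version:} it takes a basis with $v_a\T\hM v_{a'}=(\lambda/16)1_{\{a=a'\}}$, broadcasts it, and collects the $K$ taut string probes.
\item The server solves \eqref{eq:b} with $\|b\|_1$ in place of $\|b\|_0$ and returns the span of $\hat b(v_1),\dots,\hat b(v_K)$.
\end{enumerate}

\subsection{Hyper-parameter Selection}

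The quantities $\lambda,A,V,\sigma$ are defined by the conditions of Section~\ref{sec:theory}. For a confidence parameter $t\ge1$, put
\[
L=s\log(ed/s),\qquad \delta=\sqrt{\frac{L+t}N},\qquad q=\frac V{n\lambda},\qquad \gamma=\frac\lambda{1+A^2q^2}.
\]
For neighbour probes we take $\rho=C_1\delta$. For taut string probes we take
\[
\tau=c_1/q,\qquad R=C_2\sqrt{N(\lambda+\sigma^4q^2)},\qquad\rho=C_3\sigma R\delta/\sqrt N .
\]
In Algorithm 1, $\rho_0=C_4\sqrt{\log(ed)/N}$. The constant $c_1$ is chosen small enough, and then $C_1,\dots,C_4$ are chosen large enough, in this order.

\section{Theoretical Studies}\label{sec:theory}

All results are non-asymptotic. We use the following conditions, in which $c_0\ge1$ is a constant.
\begin{enumerate}[label=(C\arabic*),itemsep=1pt]
\item Model \eqref{eq:model} holds, and $\cV$ is supported on at most $s$ coordinates.
\item $\|v\T\bx^{(i)}\|_{\psi_2}\le c_0\|v\|$ for all $v$ and $i$.
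\item $u\T\bT u\ge\lambda\|u\|_\Sigma^2$ for all $u\in\cV$, where $\lambda>0$.
\item For all $i$ and all $u\in\cV$ with $\|u\|_\Sigma\le1$, the function $u\T\mu_i$ is bounded by $A$ and has total variation at most $V$ on the support of $y^{(i)}$. Here $1\le A\le V$.
\item $c_0^{-1}\|v\|^2\le\|v\|_\Sigma^2\le c_0\|v\|^2$ whenever $\|v\|_0\le2s$.
\item Conditionally on $y^{(i)}$, $\|v\T\{\bx^{(i)}-\mu_i(y^{(i)})\}\|_{\psi_2}\le c_0\|v\|$ for all $v$ and $i$.
\end{enumerate}
Conditions (C1)--(C5) correspond to those of \cite{Cui23}; see Remark~\ref{rem:cui}. Condition (C3) concerns only the average over clients, so individual clients may carry no signal. In (C4) one can always take $A=V$, because $\mu_i$ has mean zero. Condition (C6) is optional and serves only to remove logarithms. We set
\[
\sigma=1\ \text{ if (C6) is assumed},\qquad \sigma=\sqrt{\log(eN)}\ \text{ otherwise}.
\]
The letters $c$ and $C$ denote sufficiently small and sufficiently large positive constants. They depend only on $c_0$ unless stated otherwise.

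\begin{lemma}\label{lem:conc}
Assume (C2). For fixed unit vectors $v,w$ and $1\le p\le N$, with probability at least $1-e^{-p}$,
\[
|v\T(\hS-\Sg)w|+|v\T(\hM-\tM)w|\le C\sqrt{p/N}.
\]
If $\delta\le c$, then with probability at least $1-e^{-t}$ the left side is at most $C\delta$ for all $2s$-sparse unit $v,w$.
\end{lemma}

The number of clients does not appear in Lemma~\ref{lem:conc}. It enters through the signal left in $\tM$, which remains positive even with three observations per client.

\begin{lemma}\label{lem:signal}
Assume (C1)--(C5), and that $\min_in_i\ge3$ or $n\lambda>4$. If $N\gamma^2\ge CA^4(K+t)$, then with probability at least $1-e^{-t}$,
\[
c\gamma\|u\|_\Sigma^2\le u\T\tM u\le2\|u\|_\Sigma^2\qquad\text{for all }u\in\cV .
\]
\end{lemma}

\begin{theorem}\label{thm:upper}
Assume (C1)--(C5). Each of the following bounds holds with probability at least $1-e^{-t}$.
\begin{enumerate}[label=(\alph*)]
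\item If $\min_in_i\ge3$ or $n\lambda>4$, and if $N\gamma^2\ge CA^4(K+t)$, then
\[
D_2(\cV,\hat\cV_{\rm nb})\le C\sqrt{\frac{L+t}N}\ \frac{1+A^2q^2}\lambda .
\]
\item If $Aq\le c$ and $N\lambda\ge CA^2(K+t)$, then
\[
D_2(\cV,\hat\cV_{\rm ts})\le C\sigma\sqrt{\frac{L+t}N}\ \frac{\sqrt{\lambda+\sigma^4q^2}}\lambda .
\]
\end{enumerate}
\end{theorem}

Our main result is that these two bounds together are optimal. Fix $A\ge1$, and fix $c_0$ larger than a suitable absolute constant. Let $\mathcal P$ be the class of all collections of client distributions satisfying (C1)--(C6), with $n_1=\dots=n_m=n$. Put
\[
\cR^2=\min\Big\{1,\ \frac{s\log(ed/s)}{mn}\Big(\frac1\lambda+\frac{V^2}{n^2\lambda^4}+\frac{V^4}{n^4\lambda^6}\Big)\Big\}\quad\text{if }n\ge3,\qquad \cR=1\quad\text{if }n\le2 .
\]

\begin{theorem}\label{thm:minimax}
Let $2K\le s\le d/4$, $\lambda\le c/K^2$ and $V\ge A$. For all $m,n\ge1$,
\[
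\inf_{\hat\cV}\sup_{\mathcal P}\Pr\{D_2(\cV,\hat\cV)>C_A\cR\}\le e^{-L},\qquad
\inf_{\hat\cV}\sup_{\mathcal P}\Pr\{D_2(\cV,\hat\cV)\ge c\cR\}\ge\frac14,
\]
where $C_A$ depends only on $c_0$ and $A$. The lower bound applies to estimators that see all the raw data, and it holds already for $N(0,\mathbf I_d)$ covariates and bounded responses. If (C6) is dropped, the upper bound holds with an extra factor $\log^{3/2}(eN)$.
\end{theorem}

For bounded $K$, the same rate holds in the Frobenius distance $D$. As an example, with $n=3$ and bounded $V$, consistent estimation is possible if and only if $m\lambda^6/L\to\infty$. The next theorem shows that the upper bounds are attainable in polynomial time once the total sample is large enough.

\begin{theorem}\label{thm:alg}
Assume (C1)--(C5), with $2s$ replaced by $C's^2$ in (C5) for a large constant $C'$. Suppose that $\min_in_i\ge3$ or $n\lambda>4$, that $K\le t=\log(ed)$, and that $N\gamma^2\ge C(s^2+A^4)\log(ed)$. With probability at least $1-1/d$, the one-round version of Algorithm 1 satisfies
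\[
D(\cV,\hat\cV)\le C\sqrt{KL/N}\,(1+A^2q^2)/\lambda .
\]
If also $Aq\le c$, and all constants may depend on $K$, then with the same probability the two-round version satisfies
\[
D(\cV,\hat\cV)\le C\sigma\sqrt{L/N}\,\sqrt{\lambda+\sigma^4q^2}/\lambda .
\]
\end{theorem}

\begin{remark}\label{rem:cui}
We compare Theorem~\ref{thm:alg} with \eqref{eq:cui}. Cui et al.\ bound the variation of $\mu_i$ in the $\ell_\infty$ norm by a constant. Since $\|u\|_1\le\sqrt{c_0s}\|u\|_\Sigma$ on $\cV$, this gives (C4) with $A=V=O(\sqrt s)$. Their eigenvalue condition is stated at sparsity $s$, but their proof uses it at order $s^2$, as ours does. If $n\lambda\le4s$, then \eqref{eq:cui} is at least of the trivial order $\sqrt K$. If $n\lambda>4s$, then $\gamma\asymp\lambda$, our sample size condition is of the same order as theirs, and one round gives
\[
D(\cV,\hat\cV)\lesssim\frac1\lambda\sqrt{\frac{Ks\log(ed/s)}N}.
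\]
So the second term of \eqref{eq:cui} disappears and $s$ becomes $\sqrt{Ks}$, without (C6). Their sizes $n_i$ are multinomial, and one may condition on them. By the argument for \eqref{eq:gram} below, (C3) for the mixture weights implies (C3) with $\lambda/2$ for the weights $n_i/N$, outside an event of probability $2\cdot9^Ke^{-cN\lambda}$.
\end{remark}

\section{Discussions \& Conclusions}\label{sec:disc}

We have found the minimax rate of federated sparse SIR for every number and size of clients. Its regimes have a simple reading. Above $n\asymp V\lambda^{-3/2}$, a client that knew $\cV$ could estimate its own curve, and heterogeneity costs nothing. Below this threshold, only part of the curve can be located. Below $n\asymp V/\lambda$, the curve can oscillate between consecutive responses, and the information comes from the rare occasions on which three responses fall close together.

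Some questions remain. We do not know the sharp dependence on a growing $A$, or on a growing $K$ in the Frobenius distance. The polynomial-time guarantee needs a larger sample than Theorem~\ref{thm:upper}. Our tuning uses $s$ and $K$, and the taut string also uses $\lambda$ and $V$. We assume centred covariates, and unknown client means may change the answer for very small $n$. Finally, we make no formal privacy claim for the transmitted sums, and we have not studied the estimators numerically.

\appendix

\section{Proof of Theorem \ref{thm:upper}}

Since $t\ge1$, changing constants turns a failure probability $e^{-t}$ into $e^{-t}/10$. We use this when intersecting events. As $D_2\le1$, we may assume $\delta\le c\gamma$ in part (a) and $\sigma\delta\le c\sqrt\lambda$ in part (b).

\subsection{Proof of Lemma \ref{lem:conc}}

The bound for $\hS$ is Bernstein's inequality. For $\hM$, split $\sum_{i,k}(v\T\bx_{i,k})(w\T\bx_{i,k+1})$ according to the parity of $k$. Each part involves disjoint pairs, so its terms are independent given the $U$'s. Let $W$ be one part minus its conditional mean, and let $\zeta_{i,k}=(v\T\bx_{i,k})^2+(w\T\bx_{i,k})^2$. Conditional symmetrization gives
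\[
\bE e^{\theta W}\le\bE\prod_{\text{pairs}}\cosh\{2\theta(v\T\bx_{i,k})(w\T\bx_{i,k+1})\}\le\bE\prod_{i,k}\cosh(2\theta\zeta_{i,k}).
\]
The last product does not depend on the ordering, so it is a product of $N$ independent factors. By (C2), its mean is at most $e^{CN\theta^2}$ for $|\theta|\le c$. Chernoff's bound proves the first claim. The second follows from $1/4$-nets of the $2s$-sparse unit vectors, which have $e^{CL}$ elements in total. \qed

\subsection{Proof of Lemma \ref{lem:signal}}

Fix $u\in\cV$ with $\|u\|_\Sigma=1$ and a client $i$. Let $g=u\T\mu_i\circ F_i^{-1}$. Then $\int_0^1g=0$ and $\ell_i:=\int_0^1g^2\le1$. Put $W_i=\sum_{k<n_i}g(U_{(k)})g(U_{(k+1)})$, so that $u\T\tM u=\sum_iW_i/N$. If $n_i\le2$, then $\bE W_i=0$. Otherwise let $r=n_i-2$. Two points at $\alpha,\alpha'$ are adjacent with probability $(1-|\alpha-\alpha'|)^r$. Expanding this kernel in a Fourier series on $[-1,1]$, we get
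\[
\bE W_i=\binom{n_i}2\sum_{j\in\mathbb Z}a_j|\hat g_j|^2,\qquad
a_j=\int_0^1(1-\alpha)^r\cos(\pi j\alpha)\,d\alpha,\qquad \hat g_j=\int_0^1g(\alpha)e^{-\mathrm i\pi j\alpha}d\alpha .
\]
Clearly $a_0>0$. For $j\ne0$, integration by parts gives
\[
a_j=r(\pi j)^{-2}\,\bE\{1-\cos(\pi jY)\}\ge0,
\]
where $Y\in[0,1]$ satisfies $\Pr(Y>\alpha)=(1-\alpha)^{r-1}$ for $0\le\alpha<1$. If $r=1$, then $Y=1$. If $r\ge2$, then $Y$ has density at least $r/(2e)$ on $[0,1/r]$. In both cases
\[
a_j\ge c\min(1/n_i,\ n_i/j^2)\qquad\text{for odd }j .
\]
The exponentials with odd $j$ form an orthonormal basis of $L^2[0,1]$. Extend $g$ by $g(\alpha+1)=-g(\alpha)$. Its variation per unit length is at most $V+2A\le3V$, so for $\theta>0$,
\[
\sum_{j\text{ odd}}2\{1-\cos(\pi j\theta)\}|\hat g_j|^2=\int_0^1|g(\alpha+\theta)-g(\alpha)|^2d\alpha\le6AV\theta .
\]
Averaging over $\theta\in[0,1/j_0]$ gives $\sum_{j\text{ odd},\,|j|>j_0}|\hat g_j|^2\le3AV/j_0$. With $j_0=6AV/\ell_i$, at least half of $\ell_i$ lies at odd frequencies $|j|\le j_0$. Therefore
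\[
\bE W_i\ge c\,n_i\ell_i\min\{1,(n_i\ell_i)^2/(AV)^2\}.
\]
By (C3), $\sum_in_i\ell_i\ge N\lambda$. The clients with $n_i\ell_i\ge n\lambda/2$ contribute at least $N\lambda/2$ to this sum, and under either hypothesis they have $n_i\ge3$. Hence $\bE u\T\tM u\ge c\gamma$. Also $W_i\le\sum_kg(U_{(k)})^2$, so $\bE u\T\tM u\le1$.

Replacing one $U$ changes $\sum_iW_i$ by at most $6A^2$. McDiarmid's inequality and a $1/4$-net of size $9^K$ give $|u\T(\tM-\bE\tM)u|\le CA^2\sqrt{(K+t)/N}$ uniformly in $u$. By assumption this is a small multiple of $\gamma$. \qed

\subsection{From probes to the subspace}

\begin{lemma}\label{lem:recover}
Work on the uniform event of Lemma~\ref{lem:conc}, with $\delta\le c$. Suppose that for every $v\in\cB$ some $b(v)\in\cV$ is feasible in \eqref{eq:b}. Suppose also that $\sup_{v\in\cB}u\T\Sg b(v)\ge\gamma'\|u\|_\Sigma$ for all $u\in\cV$. Then $D_2(\cV,\hat\cV)\le C\rho/\gamma'$.
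\end{lemma}

\begin{proof}
The vector $\Delta=\hat b(v)-b(v)$ is $2s$-sparse and $\|\hS\Delta\|_{(s)}\le2\rho$. Hence $c\|\Delta\|^2\le\Delta\T\hS\Delta\le4\rho\|\Delta\|$, and $\|\Delta\|\le C\rho$. Comparing $\hat\cV$ with $\cV$ in \eqref{eq:V} gives $\dist(b(v),\hat\cV)\le C\rho$ for all $v\in\cB$. This bound extends to the closed convex hull of the $b(v)$. By separation, the hull contains $\{u\in\cV:\|u\|_\Sigma\le\gamma'\}$. Finally, $D_2$ is the largest distance from a unit vector of $\cV$ to $\hat\cV$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}(a)]
Normalize $\B\T\Sg\B=\mathbf I_K$. Then $\tM=\Sg\tilde\Th\Sg$, where $\tilde\Th=\B\boldsymbol\Lambda\B\T$ and $\boldsymbol\Lambda=\B\T\tM\B$. By Lemma~\ref{lem:signal}, $c\gamma\mathbf I_K\preceq\boldsymbol\Lambda\preceq2\mathbf I_K$. Take $b(v)=\tilde\Th\Sg v$, so that $\|b(v)\|\le C$ on $\cB$. Since
\[
\xi(v)-\hS b(v)=(\hM-\tM)v+(\Sg-\hS)b(v),
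\]
Lemma~\ref{lem:conc} shows that $b(v)$ is feasible. For $u\in\cV\setminus\{0\}$ we have $u\T\Sg b(u/\|u\|)=u\T\tM u/\|u\|\ge c\gamma\|u\|_\Sigma$. Now apply Lemma~\ref{lem:recover}.
\end{proof}

\subsection{The taut string}

Let $Z$ be a standard Gaussian vector independent of the data. We first compare the sorted residuals with $Z$.

\begin{lemma}\label{lem:compare}
There is a constant $C_0$ with the following property. Let $\Phi\ge0$ be a convex $1$-Lipschitz function, which may depend on the $U$'s and on $\X_o$. Suppose that $\bE_Z\Phi(C_0\sigma Z)\le\Phi_0$ for a deterministic $\Phi_0$. Then, with probability at least $1-e^{-t}$,
\[
\sup\{\Phi(\E_ev):\|v\|_0\le s,\ \|v\|\le2\sqrt{c_0}\}\le C(\Phi_0+\sigma\sqrt{L+t}).
\]
The same holds with $o$ and $e$ interchanged.
\end{lemma}

\begin{proof}
The index set lies in the convex hull of $e^{CL}$ fixed vectors of norm at most $C$. By convexity and Markov's inequality with $p=C(L+t)$, it suffices to prove $\|\Phi(\E_ev)\|_{L^p}\le\Phi_0+C\sigma\sqrt p$ for each such vector $v$.

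Let $z=\E_ev$ under (C6), and $z=\X_ev$ otherwise. Given the $U$'s and $\X_o$, the coordinates of $z$ are independent, and $\E_ev$ is $z$ minus its mean. With $\varepsilon=\operatorname{sign}Z$ and $\circ$ the entrywise product, symmetrization gives $\|\Phi(\E_ev)\|_{L^p}\le\|\Phi(2\varepsilon\circ z)\|_{L^p}$. The map $a\mapsto\bE_\varepsilon\Phi(\varepsilon\circ a)^p$ is convex and even in each coordinate, so it is nondecreasing in each $|a_k|$.

Under (C6), each $|z_k|$ is conditionally stochastically dominated by $C(1+|Z_k|)$. Otherwise, let $z'$ retain the coordinates of $z$ exceeding $C\sigma$ in absolute value. By (C2), for a large enough constant $C$,
\[
\bE\exp\big[(v\T\bx^{(i)})^21\{|v\T\bx^{(i)}|>C\sigma\}/C\big]\le1+1/N .
\]
Bounding $\|z'\|^2$ by the sum over all unsorted observations gives $\bE e^{\|z'\|^2/C}\le e$. Thus, in both cases,
\[
\|\Phi(\E_ev)\|_{L^p}\le\|\Phi(C\sigma(\varepsilon+Z))\|_{L^p}+C\sqrt p\le\|\Phi(C_0\sigma Z)\|_{L^p}+C\sqrt p .
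\]
The last step uses convexity and $\varepsilon=\sqrt{\pi/2}\,\bE[Z\mid\varepsilon]$. Gaussian concentration finishes the proof.
\end{proof}

\begin{lemma}\label{lem:string}
For $a>0$,
\[
\bE\dist(aZ,\cC)\le\frac{\pi a^2\sqrt N}{2\tau},\qquad \bE_Z\sup_{v\in\cB}|\langle h(\X_ov),Z\rangle|\le CR\sqrt L .
\]
Moreover, $\|h(\X_ov)\|\le R$ on $\cB$.
\end{lemma}

\begin{proof}
By scaling, take $a=1$. For a Brownian motion $W$, the process $e^{\pi^2r/(8\tau^2)}\cos(\pi W_r/(2\tau))$ is a martingale. Stopping it when $|W|$ reaches $\tau$ gives $\Pr(\max_{[0,r]}|W|\le\tau)\ge e^{-\pi^2r/(8\tau^2)}$. Multiplying over clients and using Gaussian concentration, we obtain
\[
e^{-\pi^2N/(8\tau^2)}\le\Pr\{\dist(Z,\cC)=0\}\le\exp[-\{\bE\dist(Z,\cC)\}^2/2],
\]
which is the first claim.

The function $F=\frac12\dist(\cdot,\cC)^2=\frac12\|h\|^2$ is even and convex, with gradient $h$. Fix a support of size $s$, and let $\mathcal K$ be the set of vectors $\X_ov$ with $v\in\cB$ on this support. It is a compact symmetric convex set of dimension at most $s$, and $F\le R^2/2$ on $2\mathcal K\supseteq\mathcal K$. This proves the last claim. For $z,w\in\mathcal K$,
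\[
\langle h(z),\pm w\rangle\le F(z\pm w)-F(z)\le R^2/2 .
\]
The map $h$ is firmly nonexpansive. So for $z,z'\in\mathcal K$ with $z-z'\in\epsilon^2\mathcal K$,
\[
\|h(z)-h(z')\|^2\le\langle h(z)-h(z'),z-z'\rangle\le\epsilon^2R^2 .
\]
By the volume bound and a union over supports, $h(\X_o\cB)$ has an $\epsilon R$-net of size $e^L(3/\epsilon^2)^s$ for $0<\epsilon\le1$. Dudley's entropy bound gives the second claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}(b)]
If $u\in\cV$ and $u\T\bT u=\lambda$, then $\|u\|_\Sigma\le1$. Hence $\|\G u\|^2$ is a sum of independent variables in $[0,A^2]$, with mean $N\lambda$. Chernoff's bound and a $1/4$-net show that, outside an event of probability $2\cdot9^Ke^{-cN\lambda/A^2}$,
\begin{equation}\label{eq:gram}
\tfrac12v\T\bT v\le\|\G v\|^2/N\le\tfrac32v\T\bT v
\end{equation}
for all $v\in\cV$. All three terms depend only on $\pi(v)$, so \eqref{eq:gram} holds on $\bR^d$.

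Let $\mathbf P_e$ be the projection onto the column space of $\G_e$, whose dimension is at most $K\le L$. Apply Lemma~\ref{lem:compare} to the functions $\dist(z,\cC)$, $\|\mathbf P_ez\|$ and $R^{-1}\sup_{v\in\cB}|\langle h(\X_ov),z\rangle|$, and use Lemma~\ref{lem:string}. For all $s$-sparse $v$ with $\|v\|_\Sigma\le1$, we get
\begin{equation}\label{eq:noise1}
\dist(2\E_ov,\cC)\le C\sqrt N(\sigma^2/\tau+\sigma\delta),\qquad\|\mathbf P_e\E_ov\|\le C\sqrt N\sigma\delta .
\end{equation}
For all $v\in\cB$, we get
\begin{equation}\label{eq:noise2}
\|\E_e\T h(\X_ov)\|_{(s)}\le CR\sqrt N\sigma\delta .
\end{equation}

\emph{Feasibility.} For $v\in\cB$, define $b(v)\in\cV$ by $\Sg b(v)=\G_e\T h(\X_ov)/N$. By \eqref{eq:gram} and $\bT\preceq\Sg$,
\[
\|b(v)\|_\Sigma^2=\langle\G_eb(v),h(\X_ov)\rangle/N\le2\|b(v)\|_\Sigma R/\sqrt N .
\]
Also $\xi(v)-\hS b(v)=\E_e\T h(\X_ov)/N+(\Sg-\hS)b(v)$. So \eqref{eq:noise2} and Lemma~\ref{lem:conc} show that $b(v)$ is feasible.

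\emph{Signal.} Let $\cE=\{v:\|v\|_0\le s,\ \|v\|_\Sigma\le1,\ v\T\bT v\le\lambda\}$. For $v\in\cE$, the bounds \eqref{eq:gram}, \eqref{eq:noise1} and $\sigma\delta\le c\sqrt\lambda$ give
\[
\|h(2\X_ov)\|\le2\|\G_ov\|+\dist(2\E_ov,\cC)\le R .
\]
Hence $\cE\subseteq\cB$. For $u,v\in\cE$, write
\[
Nu\T\Sg b(v)=\langle\G_eu,\G_ov\rangle+\langle\G_eu,\E_ov\rangle-\langle\G_eu,\Pi_\cC(\X_ov)\rangle .
\]
Summation by parts and (C4) bound the last term by $m\tau(A+V)\le2c_1N\lambda$. The middle term is at most $CN\sqrt\lambda\,\sigma\delta$ in absolute value, by \eqref{eq:gram} and \eqref{eq:noise1}. For the first term, let $(a_o,a_e)$ and $(a_o',a_e')$ be the entries of $\G u$ and $\G v$ on one pair. Then
\[
2a_ea_o'-a_ea_e'-a_oa_o'=a_e(a_o'-a_e')+a_o'(a_e-a_o).
\]
The absolute values of these terms sum to at most $2AV$ per client, and an unpaired observation contributes at most $A^2$. Since $mV=qN\lambda$, we obtain
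\begin{equation}\label{eq:lin}
\Big|u\T\Sg b(v)-\frac{\langle\G u,\G v\rangle}{2N}\Big|\le\eta\lambda,\qquad\eta=2Aq+2c_1+C\sigma\delta/\sqrt\lambda .
\end{equation}
Our choice of constants makes $\eta\le1/8$. If $u\in\cV$ and $u\T\bT u=\lambda$, then $u\in\cE$ and $u\T\Sg b(u)\ge\lambda/8\ge(\lambda/8)\|u\|_\Sigma$. By homogeneity, Lemma~\ref{lem:recover} applies with $\gamma'=\lambda/8$.
\end{proof}

\section{Proof of Theorem \ref{thm:minimax}}

For the upper bound, let $n\ge3$ and $t=L$. Use Theorem~\ref{thm:upper}(b) if $Aq\le c$. Otherwise use part (a), where now $1+A^2q^2\le C_Aq^2$. If the sample size condition of the relevant part fails, then $\cR$ is bounded below by a constant depending on $A$ and $c_0$, and there is nothing to prove. The rest of this appendix proves the lower bound.

\subsection{Reduction to an information bound}

\emph{One direction.} Let $\bx\sim N(0,\mathbf I_{d-K+1})$ and $z=\beta\T\bx$ for a unit vector $\beta$. Given $\bx$, let $U$ have density $1+f(\cdot)\sin z$ on $[0,1]$, where
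\begin{equation}\label{eq:f}
\textstyle\int f=0,\qquad|f|\le1/8,\qquad\int f^2\ge8\lambda,\qquad\mathrm{TV}(f)\le3V/4 .
\end{equation}
The variation is computed after extending $f$ by zero. Then $U$ is uniform and $\bE[\bx\mid U]=\kappa f(U)\beta$, where $\kappa=\bE z\sin z=e^{-1/2}$. With response $U$, the SIR eigenvalue is at least $2\lambda$, and the curve has variation at most $V/2$.

\emph{The other directions.} If $K\ge2$, append $K-1$ independent standard Gaussian coordinates $x_a'$ to each observation. With probability $1/2$, replace its response by $2a+\iota$. Here $a$ is uniform on $[K-1]$, and $\iota$ is Bernoulli with mean $(1+\vartheta\sin x_a')/2$, where $\vartheta=1/(8\sqrt K)$. On the new response values, the curve is $\pm\kappa\vartheta$ times the $a$-th new coordinate vector. The old eigenvalue is halved, and the new ones equal $\kappa^2\vartheta^2/(2K-2)\ge\lambda$. The variation in a unit direction is at most $V/2+4\kappa\vartheta\sqrt K\le V$.

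In all cases, the density of the covariate given the response is at most twice the Gaussian density, which gives (C6). So (C1)--(C6) hold with $A=1$ whenever $\|\beta\|_0\le s-K+1$. The extension does not use $\beta$ or $f$. It therefore suffices to treat randomized procedures in the model with one direction.

\emph{Packing.} Let $k=s-K\le(d-K)/4$. By the sparse Varshamov--Gilbert bound \cite[Lemma 4.10]{Mas07}, there is a set $\cT$ of $k$-sparse unit vectors orthogonal to $e_1$, with pairwise inner products in $[0,3/4]$ and $\log|\cT|\ge ck\log\{(d-K)/k\}\ge cL$. We may assume $|\cT|\ge4$, since four disjoint supports are available. For $0<\epsilon\le1$, put $\beta_\theta=\sqrt{1-\epsilon^2}e_1+\epsilon\theta$. The corresponding subspaces are at least $\epsilon/2$ apart in $D_2$.

Draw $\theta$ uniformly from $\cT$, and draw the clients' functions $f$ independently from a prior supported on \eqref{eq:f}. For one client, let $X$ be its covariate matrix and $Y$ a statistic of its $n$ values of $U$. Write $p(Y\mid z)$ for the density of $Y$ given $z=X\beta\in\bR^n$, with $f$ integrated out. Define
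\[
J=\bE_{z\sim N(0,\mathbf I_n)}\int\frac{\|\nabla_zp(Y\mid z)\|^2}{p(Y\mid z)}\,dY .
\]
Let $P_\theta$ be the law of $(X,Y)$. Let $Q$ be the law obtained when $X\theta$ is replaced by an independent $Z\sim N(0,\mathbf I_n)$ in generating $Y$. It does not depend on $\theta$. The Gaussian logarithmic Sobolev inequality \cite{Gro75} states that $\mathrm{Ent}(F)\le\frac12\bE(\|\nabla F\|^2/F)$ for smooth positive $F$. It gives
\[
\mathrm{KL}(P_\theta\|Q)=\bE\int\mathrm{Ent}_Z\big\{p(Y\mid\sqrt{1-\epsilon^2}Xe_1+\epsilon Z)\big\}dY\le\epsilon^2J/2 .
\]
Choose $\epsilon^2=\min\{1,\log|\cT|/(4mJ)\}$. By Fano's inequality,
\begin{equation}\label{eq:fano}
\text{every test of $\theta$ based on the $m$ pairs $(X,Y)$ errs with probability at least }3/8 .
\end{equation}
An estimate within distance less than $\epsilon/4$ of the truth identifies $\theta$. We shall construct priors with
\[
J\le Cn\lambda^2/(\lambda+q^2+q^4),\qquad\text{and}\quad J=0\ \text{ if }n\le2,
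\]
so that $\epsilon\ge c\cR$. All of them satisfy $\int f^2\ge9\lambda$. For $q\le1$, the statistic $Y$ is the whole response vector, and \eqref{eq:fano} finishes the proof. For $q>1$, which includes $n\le2$, it only determines the ranks, and a final reduction is needed.

\subsection{The case $q\le1$}

For an interval $I$, let $\chi_I$ equal $1$ on its left half, $-1$ on its right half and $0$ elsewhere. If $q\le24\sqrt\lambda$, take $f=3\sqrt\lambda\chi_{[0,1]}$. Then $J\le2n\int f^2=18n\lambda$.

Now let $24\sqrt\lambda<q\le1$. Put $a=q/8$, $H=\lfloor a^2/(9\lambda)\rfloor\ge1$ and $k_0=\lfloor V/q\rfloor=\lfloor n\lambda\rfloor\ge1$. Divide $[0,1]$ into $k_0$ equal blocks, and each block into $H$ cells of width $w=1/(k_0H)$. Independently in each block, choose one cell $I$ uniformly and set $f=a\chi_I$ on that block. Then
\[
\textstyle\int f^2=a^2/H\in[9\lambda,18\lambda],\qquad\mathrm{TV}(f)\le4ak_0\le V/2,\qquad na^2w\le36 .
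\]
Let $\ell_I=\prod_{j\le n}\{1+a\chi_I(U_j)\sin z_j\}$, and let $\bar\ell_b$ be its average over the cells of block $b$. Then $p=\prod_b\bar\ell_b$. If $U_j$ lies in cell $I$ of block $b$, we have $|\partial_j\log p|\le2a\ell_I/(H\bar\ell_b)$.

Let $\bE_0$ refer to independent uniform $U_j$ and Gaussian $z_j$. Given the $U$'s, the $\bar\ell_b$ are independent with mean one. Hence
\[
J\le\frac{4a^2}{H^2}\sum_j\bE_0\big[\ell_I^2/\bar\ell_b\big],
\]
where $I$ and $b$ are determined by $U_j$. For any cell $I'$ and $\nu\in\{4,-2\}$, Taylor's formula gives $\bE_0[\ell_{I'}^\nu\mid U_j]\le C(1+Ca^2w)^{n-1}\le C$. By Jensen's inequality, $\bE_0[\bar\ell_b^{-2}\mid U_j]\le C$ too. The Cauchy--Schwarz inequality now yields $J\le Cna^2/H^2\le Cn\lambda^2/q^2$.

\subsection{The case $q>1$: the information in the ranks}

Put $k_1=\min(n,\lfloor V\rfloor)$ and $k_2=\lfloor V/k_1\rfloor$, so that $V/2\le k_1k_2\le V$. Let $\varrho=576\lambda\le1/2$ and $w=\varrho/k_2$. Divide $[0,1]$ into $k_1$ equal blocks. In each block, rescaled to unit length, place $k_2$ adjacent cells of width $w$, starting at an independent uniform point $\zeta\in[0,1/2]$. Let $f$ take the values $(1,-1,-1,1)/8$ on the four quarters of each cell, and let it vanish elsewhere. Then $\int f^2=9\lambda$ and $\mathrm{TV}(f)\le3V/4$.

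Let $Y$ record the block of each $U_j$ and the ordering within each block. The block labels are uniform and independent of $(z,f)$. Given the labels and $z$, the orderings in different blocks are independent. Thus $J=k_1\bE J_r$, where $r\sim\mathrm{Bin}(n,1/k_1)$ and $J_r$ is the corresponding information for the ordering of $r$ points in one block.

Fix an ordering, and relabel $z_1,\dots,z_r$ accordingly. Its probability is $\phi(z)/r!$, where
\[
\phi(z)=\bE\prod_{j\le r}\{1+f(W_{(j)})\sin z_j\}
\]
and $W_{(j)}$ are uniform order statistics independent of $\zeta$. Condition on $\zeta$ and on the numbers of points in each cell and on either side of the cells. The expectation then factors over the cells. A cell with $\nu$ points gives a factor in $[2^{-\nu},2^\nu]$. Its derivative in any $z_j$ is bounded in absolute value by the factor itself.

For $\nu\le2$ the factor is identically one. For $\nu=1$, this holds because $f$ has mean zero on the cell. For $\nu=2$, the factor is twice the probability that one of two independent variables precedes the other. Both have densities symmetric about the midpoint of the cell, so this probability is $1/2$.

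Let $S$ be the total number of points in the cells. We have shown that
\[
\phi\ge\bE2^{-S}\ge e^{-r\varrho},\qquad
|\partial_j\phi|\le\bE\big[2^S1\{W_{(j)}\text{ lies in a cell with at least 3 points}\}\big].
\]
To evaluate the last expectation, give double weight to Lebesgue measure on the cells. Fix a cell. The mass outside it is $\Omega=1+\varrho-2w$. The mass $\alpha$ to its left equals $\zeta$ plus a constant, so it has density at most $2$ on $[0,\Omega]$. By the beta integral, the event that this cell holds $\nu$ points and has $l$ points to its left contributes
\[
\frac{r!\,(2w)^\nu}{l!\,\nu!\,(r-l-\nu)!}\,\bE\big[\alpha^l(\Omega-\alpha)^{r-l-\nu}\big]
\le\frac{2\,r!\,(2w)^\nu\,\Omega^{r-\nu+1}}{\nu!\,(r-\nu+1)!}
\le2e^{r\varrho}\,\frac{r^{\nu-1}(2w)^\nu}{\nu!}.
\]
At most $\nu$ values of $l$ place rank $j$ in the cell. Summing over the cells and over $\nu\ge3$, we get
\[
|\partial_j\phi|\le4\varrho e^{r\varrho}\sum_{\nu\ge3}\frac{(2rw)^{\nu-1}}{(\nu-1)!}\le8\varrho(rw)^2e^{3r\varrho}.
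\]
Therefore $J_r\le64r^5\varrho^2w^4e^{7r\varrho}$, and $J_r=0$ for $r\le2$. In particular, $J=0$ if $n\le2$.

The mean $\bar r=n/k_1$ is at least one, and $\bar r\varrho\le C$ because $q>1$. The inequality $r^5\le5!\,\bar r^5e^{r/\bar r}$ and the binomial generating function give $\bE r^5e^{7r\varrho}\le C\bar r^5$. Hence
\[
J\le Cn^5\varrho^6/(k_1k_2)^4\le Cn\lambda^2/q^4 .
\]

\subsection{The case $q>1$: reduction to ranks}

It remains to choose the response scales so that a given test $\hat\theta$ gains almost nothing beyond the ranks. Fix an infinite set $\mathcal Y\subset[0,1]$. For an $N$-element set $S\subset\mathcal Y$, define a test $\hat\theta_S$ as follows. Give client $i$ the $i$-th group of $n$ consecutive elements of $S$ as responses, arranged according to the ranks of its $U$'s, and apply $\hat\theta$. This test uses only covariates and within-client ranks, so \eqref{eq:fano} applies to it.

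Let $\mathbf c=(\lceil MU_{ij}\rceil)_{i,j}$. Choose the integer $M\ge V^2/\lambda$ so large that, with probability at least $15/16$, no client has a tie in $\mathbf c$. Colour each $S$ by the vector of the integers $\lfloor16\Pr(\hat\theta_S\ne\theta\mid\mathbf c)\rfloor$, indexed by the tie-free $\mathbf c$. There are finitely many colours. By Ramsey's theorem, $\mathcal Y$ has a subset of $mM$ elements all of whose $N$-element subsets have the same colour. Fix one of these subsets, $S_0$.

Split the $mM$ elements into $m$ consecutive groups. Let the $j$-th response of client $i$ be element number $\lceil MU_{ij}\rceil$ of group $i$. For tie-free $\mathbf c$, the test $\hat\theta$ coincides with $\hat\theta_S$, where $S$ is the set of observed responses and is determined by $\mathbf c$. Since $S$ and $S_0$ have the same colour,
\[
\Pr(\hat\theta\ne\theta)\ge\Pr(\hat\theta_{S_0}\ne\theta)-\tfrac1{16}-\tfrac1{16}\ge\tfrac14 .
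\]
Discretization replaces $f$ by its averages over $M$ equal intervals. This increases neither its supremum nor its variation, and it lowers $\int f^2$ by at most $V^2/M\le\lambda$. So \eqref{eq:f} still holds. An increasing relabelling of the responses does not affect (C1)--(C6). Hence every distribution drawn from the prior gives a member of $\mathcal P$, and the lower bound follows. \qed

\section{Proof of Theorem \ref{thm:alg}}

\emph{Restricted eigenvalues.} We use a standard fact; see \cite[Lemma 4.1]{BRT09}. Suppose a linear map satisfies $a\|\Delta\|\le\|\mathcal A\Delta\|\le a'\|\Delta\|$ on $(k+l)$-sparse vectors, where $l\ge4(a'/a)^2k$. Then
\begin{equation}\label{eq:re}
\|\mathcal A\Delta\|\ge a\|\Delta\|/3\qquad\text{whenever }\|\Delta_{S^c}\|_1\le\|\Delta_S\|_1\text{ and }|S|\le k .
\end{equation}
Indeed, split $S^c$ into groups of $l$ coordinates in decreasing order of magnitude. The norms of all groups after the first sum to at most $\sqrt{k/l}\,\|\Delta_S\|$, and the triangle inequality gives \eqref{eq:re}.

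Since $N\ge Cs^2\log(ed)$, Lemma~\ref{lem:conc} and a net show that the $C's^2$-sparse eigenvalues of $\hS$ lie in $[1/(2c_0),2c_0]$. So \eqref{eq:re} applies to $\hS^{1/2}$ with $k=s$. It also applies to $\Delta\mapsto\hS^{1/2}\Delta\hS^{1/2}$ in the Frobenius norm with $k=s^2$, because a matrix with $k+l$ nonzero entries occupies at most $k+l$ rows and $k+l$ columns.

\emph{The pilot.} Let $\tilde\Th=\B\boldsymbol\Lambda\B\T$ be as in the proof of Theorem~\ref{thm:upper}(a). By Lemma~\ref{lem:conc}, a net of $\cV$ and $K\le\log(ed)$,
\[
\|\hM-\tM\|_{\max}+\max_j\|\B\T(\hS-\Sg)e_j\|\le C\sqrt{\log(ed)/N}.
\]
As $\|\B\T\Sg e_j\|\le C$ and $\|\boldsymbol\Lambda\|\le2$, the matrix $\tilde\Th$ is feasible in Step 2. Thus $\Delta=\hat\Th-\tilde\Th$ lies in the cone of \eqref{eq:re}, and
\[
c\|\Delta\|_{\rm F}^2\le\operatorname{tr}(\Delta\hS\Delta\hS)\le2\rho_0\|\Delta\|_{1,1}\le4s\rho_0\|\Delta\|_{\rm F}.
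\]
The discarded rows of $\hat\Th$ have total norm no larger than that of its rows outside the true support, which is at most $\|\Delta\|_{\rm F}$. The truncated matrix is therefore within $3\|\Delta\|_{\rm F}\le Cs\rho_0$ of $\tilde\Th$. The $K$-th eigenvalue of $\tilde\Th$ is at least $c\gamma$, so the Davis--Kahan theorem gives $D_2(\cV,\cV_0)\le Cs\rho_0/\gamma\le1/(2c_0)$. By (C5),
\begin{equation}\label{eq:pilot}
\|\pi(v)\|_\Sigma\ge\|v\|_\Sigma/2\qquad\text{for }v\in\cV_0 .
\end{equation}

\emph{The final step.} Suppose $v_1,\dots,v_K\in\cB$. The feasibility of $b(v)$ was proved uniformly over $\cB$, so it holds for these data-dependent vectors. Now $\Delta=\hat b(v_a)-b(v_a)$ lies in the cone of \eqref{eq:re}. Splitting it into groups of $s$ coordinates gives
\[
c\|\Delta\|^2\le\Delta\T\hS\Delta\le2\rho(\|\Delta\|+\|\Delta\|_1/\sqrt s)\le6\rho\|\Delta\| .
\]
Hence the matrix $(b(v_1),\dots,b(v_K))$ is within $C\sqrt K\rho$, in the Frobenius norm, of a matrix with columns in $\hat\cV$. If its smallest singular value is at least $\gamma'$, it follows that $D(\cV,\hat\cV)\le C\sqrt K\rho/\gamma'$. Note that $t\le L$.

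\emph{One round.} Here $v_a\in\cB$, the map $b$ is linear, and $\|b(v)\|_\Sigma\ge c\gamma\|\pi(v)\|_\Sigma$. By \eqref{eq:pilot}, we may take $\gamma'=c\gamma$.

\emph{Two rounds.} Constants may now depend on $K$. We may assume $\sigma\delta\le c\sqrt\lambda$, since otherwise the claim follows from $D\le\sqrt{2K}$. The conditions of Theorem~\ref{thm:upper}(b) hold, and we can arrange $\sqrt K\eta\le1/256$ in \eqref{eq:lin}. For $v\in\cV_0$, \eqref{eq:pilot} and (C3) give $v\T\bT v\ge\lambda\|v\|_\Sigma^2/4$. For any sequence $g_1,\dots,g_r$,
\[
\sum_kg_k^2-\sum_{k<r}g_kg_{k+1}=\tfrac12\sum_{k<r}(g_{k+1}-g_k)^2+\tfrac12(g_1^2+g_r^2).
\]
Together with (C4), Lemma~\ref{lem:conc} and $\delta\le c\lambda$, this yields
\[
\big|v\T\hM v-\|\G v\|^2/N\big|\le(C\delta+2Aq\lambda)\|v\|_\Sigma^2\le\tfrac14v\T\bT v .
\]
By \eqref{eq:gram}, $\frac14\bT\preceq\hM\preceq2\bT$ on $\cV_0$, so the basis in Step 3 exists. For a unit $\alpha\in\bR^K$, the vector $v=\sum_a\alpha_av_a$ satisfies $\lambda/32\le v\T\bT v\le\lambda/4$ and $\|v\|_\Sigma\le1$. Hence $v$, $u=\pi(v)$ and every $v_a$ belong to $\cE\subseteq\cB$. By \eqref{eq:lin} and \eqref{eq:gram},
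\[
u\T\Sg\sum_a\alpha_ab(v_a)\ge\frac{\|\G v\|^2}{2N}-\sqrt K\eta\lambda\ge\frac\lambda{256}.
\]
We may therefore take $\gamma'=c\lambda$, which completes the proof. \qed

\end{document}
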